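# Sequent calculi with procedure calls: no computable bound on literal cuts without safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Farooque and Graham-Lengrand [FG13] extended the focussed calculus LKF [LM09] to a calculus $\mathsf{LK}^p(\mathcal T)$ that calls a decision procedure, and added cuts on literals in order to simulate $\mathsf{DPLL}(\mathcal T)$ [NOT06]. They eliminate cuts for the sequents that they call *safe*. In this paper we show that, without safety, there is not even a computable bound on the number of literal cuts needed.

We take for $\mathcal T$ the theory of equality over constants and two unary function symbols, and we make positive the ground disequations that contain two different constants. We consider sequents stating that a set of ground equations entails a ground equation with a single constant. The hypotheses with two constants form a multigraph. For each fixed connected multigraph, the worst-case number of literal cuts needed by a provable sequent with $n$ subterms is

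- $O(n^2)$ if there is no cycle;
- $2^{\Theta(n)}$ if there is exactly one cycle;
- bounded by no computable function otherwise.

Provability with literal cuts is decidable in polynomial time in the first two cases. It is undecidable in the third, although validity and cut-free provability of these sequents are both decidable in polynomial time.

The lower bounds extend to cuts on arbitrary quantifier-free formulae, counted by their distinct atoms. In contrast, one cut on a universal formula proves every valid sequent of the above form.

Finally, we give a polynomial-time propositional theory and a two-element polarisation set for which provability is undecidable even with unrestricted cuts.

## Contents

1. $\mathsf{LK}^p(\mathcal T)$: Definitions
2. Conflicts
3. Cuts and balanced chains
4. Upper bounds
5. Lower bounds
6. More general cuts
7. The system that simulates $\mathsf{DPLL}(\mathcal T)$

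## 1. $\mathsf{LK}^p(\mathcal T)$: Definitions

This section recalls the calculus of [FG13] and introduces the sequents that we study.

**Definition 1 (Formulae and polarities).** Literals come with an involutive negation $l\mapsto l^\perp$. An *atom* is a pair $\{l,l^\perp\}$. We write $\mathcal B\models_{\mathcal T}$ when the set of literals $\mathcal B$ is inconsistent in the theory $\mathcal T$.

Formulae are built from literals with the positive connectives $\wedge^+,\vee^+,\exists,\top^+,\bot^+$ and the negative connectives $\wedge^-,\vee^-,\forall,\top^-,\bot^-$. Negation extends to formulae by De Morgan's laws, exchanging the two kinds of connectives.

A *polarisation set* $\mathcal Q$ is a set of literals with no complementary pair and with finitely many free variables. Its elements are *$\mathcal Q$-positive*, their negations are *$\mathcal Q$-negative*, and other literals are *$\mathcal Q$-unpolarised*. A compound formula has the polarity of its main connective.

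We put $\mathsf{lit}_{\mathcal Q}(\Gamma):=\mathcal Q\cap\Gamma$. The set $\mathcal Q;A$ is $\mathcal Q\cup\{A\}$ if $A$ is a $\mathcal Q$-unpolarised literal, and is $\mathcal Q$ otherwise.

**Definition 2 ($\mathsf{LK}^p(\mathcal T)$ and its extensions).** The rules of $\mathsf{LK}^p(\mathcal T)$ are the following.

*Synchronous rules*

$$\frac{\Gamma\vdash^{\mathcal Q}[A]\quad\Gamma\vdash^{\mathcal Q}[B]}{\Gamma\vdash^{\mathcal Q}[A\wedge^+B]}\qquad
\frac{\Gamma\vdash^{\mathcal Q}[A_i]}{\Gamma\vdash^{\mathcal Q}[A_1\vee^+A_2]}\qquad
\frac{\Gamma\vdash^{\mathcal Q}[\{t/x\}A]}{\Gamma\vdash^{\mathcal Q}[\exists xA]}\qquad
\frac{}{\Gamma\vdash^{\mathcal Q}[\top^+]}$$

$$(\mathsf{Init}_1)\ \frac{\mathsf{lit}_{\mathcal Q}(\Gamma),l^\perp\models_{\mathcal T}}{\Gamma\vdash^{\mathcal Q}[l]}\ l\in\mathcal Q\qquad
(\mathsf{Release})\ \frac{\Gamma\vdash^{\mathcal Q}A}{\Gamma\vdash^{\mathcal Q}[A]}\ A\text{ not }\mathcal Q\text{-positive}$$

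*Asynchronous rules*

$$\frac{\Gamma\vdash^{\mathcal Q}A,\Delta\quad\Gamma\vdash^{\mathcal Q}B,\Delta}{\Gamma\vdash^{\mathcal Q}A\wedge^-B,\Delta}\qquad
\frac{\Gamma\vdash^{\mathcal Q}A,B,\Delta}{\Gamma\vdash^{\mathcal Q}A\vee^-B,\Delta}\qquad
\frac{\Gamma\vdash^{\mathcal Q}A,\Delta}{\Gamma\vdash^{\mathcal Q}\forall xA,\Delta}\ x\notin\mathsf{FV}(\Gamma,\Delta,\mathcal Q)$$

$$\frac{\Gamma\vdash^{\mathcal Q}\Delta}{\Gamma\vdash^{\mathcal Q}\bot^-,\Delta}\qquad
\frac{}{\Gamma\vdash^{\mathcal Q}\top^-,\Delta}\qquad
(\mathsf{Store})\ \frac{\Gamma,A^\perp\vdash^{\mathcal Q;A^\perp}\Delta}{\Gamma\vdash^{\mathcal Q}A,\Delta}\ A\text{ a literal or }\mathcal Q\text{-positive}$$

*Structural rules*

$$(\mathsf{Select})\ \frac{\Gamma,A^\perp\vdash^{\mathcal Q}[A]}{\Gamma,A^\perp\vdash^{\mathcal Q}}\ A\text{ not }\mathcal Q\text{-negative}\qquad
(\mathsf{Init}_2)\ \frac{\mathsf{lit}_{\mathcal Q}(\Gamma)\models_{\mathcal T}}{\Gamma\vdash^{\mathcal Q}}$$

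We consider two further rules, where $\mathcal Q,l$ must be a polarisation set:

$$(\mathsf{Pol})\ \frac{\Gamma\vdash^{\mathcal Q,l}}{\Gamma\vdash^{\mathcal Q}}\ \ \mathsf{lit}_{\mathcal Q}(\Gamma),l^\perp\models_{\mathcal T}\qquad\qquad
(\mathsf{cut})\ \frac{\Gamma\vdash^{\mathcal Q}A,\Delta\quad\Gamma\vdash^{\mathcal Q}A^\perp,\Delta}{\Gamma\vdash^{\mathcal Q}\Delta}$$

- $\mathsf{LK}_{\rm cut}$ is $\mathsf{LK}^p(\mathcal T)$ with both rules.
- $\mathsf{LK}_{\rm qf}$ is its restriction to cuts where $A$ is quantifier-free.
- $\mathsf{LK}_{\rm lit}$ is its restriction to cuts where $A$ is a literal and $\Delta$ is empty. This is the system given in [FG13, Section 8] for simulating $\mathsf{DPLL}(\mathcal T)$.

The *cut atoms* of a proof are the distinct atoms that occur in its cut formulae.

**Definition 3 (Pure and mixed equations).** Terms are built from variables, finitely many constants, and two unary function symbols $0$ and $1$. For a word $w\in\{0,1\}^*$ and a letter $\sigma$, we put $t\cdot\varepsilon:=t$ and $t\cdot w\sigma:=\sigma(t\cdot w)$. Every ground term is thus $c\cdot w$ for a unique constant $c$ and word $w$.

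The literals are all the equations and disequations between terms. A set of literals is inconsistent in the theory $\mathcal T_=$ if no structure and assignment satisfy it.

A ground equation or disequation is *pure* if its two sides have the same constant, and *mixed* otherwise. The polarisation set $\mathcal P_{\rm mix}$ consists of the mixed disequations. Mixed equations are therefore negative, while pure and non-ground literals are unpolarised.

Except in Sections 2 and 6.2, the theory is $\mathcal T_=$ and $\mathcal P$ denotes $\mathcal P_{\rm mix}$.

**Definition 4 (Problems).** Let $\mathcal G$ be a finite connected multigraph without loops, whose vertices are the constants. We denote its number of edges by $k$. Its *cycle rank* is $\rho:=k+1-(\text{number of vertices})$.

A *problem over $\mathcal G$* consists of a finite set $E$ of ground equations and a pure equation $s=t$, called the *goal*. The mixed equations of $E$ must be in bijection with the edges of $\mathcal G$, an equation $c\cdot w=c'\cdot w'$ corresponding to an edge between $c$ and $c'$.

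The *size* $n$ of the problem is its number of distinct subterms. Its *sequent* is
$$\vdash^{\mathcal P}E^\perp,\ s=t.$$
The problem is *valid* if $E$ entails $s=t$. A proof of the problem means a proof of its sequent.

**Definition 5 (Chains).** A *step* by a ground equation $u=v$ goes forwards from $u\cdot w$ to $v\cdot w$, or backwards from $v\cdot w$ to $u\cdot w$. The word $w$ is its *suffix*. A *chain* is a sequence of consecutive steps. Appending $w$ to all the terms of a chain $\delta$ gives a chain $\delta\cdot w$.

The *trace* of a chain lists its steps by mixed equations, with the letter $e$ for a forward step by $e$ and $e^{-1}$ for a backward step. A trace is *reduced* by repeatedly deleting adjacent inverse letters.

A chain is *balanced* if its trace reduces to the empty word. Its *height* is the greatest length of the reduced form of a prefix of its trace.

Unless stated otherwise, chains use the equations of $E$, so that their traces are walks in $\mathcal G$. By Birkhoff's completeness theorem, a set of ground equations entails $u=v$ if and only if it provides a chain from $u$ to $v$.

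## 2. Conflicts

In this section, the theory $\mathcal T$ and the polarisation set $\mathcal P$ are arbitrary. We identify the inconsistencies that can close a branch.

**Definition 6 (Conflicts and regular pairs).** A *conflict* is a finite inconsistent set of literals, at most one of which is $\mathcal P$-negative.

A pair $(\Gamma,\mathcal Q)$ is *regular* if $\mathcal P\subseteq\mathcal Q\subseteq\mathcal P\cup\Gamma$ and no literal of $\Gamma$ is $\mathcal Q$-unpolarised.

The pair $(\emptyset,\mathcal P)$ is regular. Every rule other than $(\mathsf{Pol})$ preserves regularity from conclusion to premisses, and the proofs that we construct never use $(\mathsf{Pol})$.

**Lemma 7 (Using a conflict).** *Let $(\Gamma,\mathcal Q)$ be regular.*

1. *If $\Gamma$ contains a conflict, then $\Gamma\vdash^{\mathcal Q}$ has a cut-free proof with at most two inferences.*
2. *If $\Gamma,l^\perp$ contains a conflict, then $\Gamma\vdash^{\mathcal Q}$ can be derived from $\Gamma,l\vdash^{\mathcal Q;l}$ in $\mathsf{LK}_{\rm lit}$ with one cut.*

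*Proof.*

1. Let $\mathcal B$ be the conflict. If some $l\in\mathcal B$ is $\mathcal Q$-negative but not $\mathcal P$-negative, then $l^\perp\in\mathcal Q\setminus\mathcal P\subseteq\Gamma$, and we replace $\mathcal B$ by $\{l,l^\perp\}$. Now at most one literal of $\mathcal B$ is $\mathcal Q$-negative, and the others are in $\mathsf{lit}_{\mathcal Q}(\Gamma)$. If there is none, we apply $(\mathsf{Init}_2)$. If there is one, we select its negation and apply $(\mathsf{Init}_1)$.
2. We cut on $l$ and apply $(\mathsf{Store})$ to both premisses. The branch that receives $l^\perp$ is closed by the first item. ∎

**Lemma 8 (Conflict-free sets).** *Let $\Delta$ be a multiset of literals and $\pi$ a proof of $\vdash^{\mathcal P}\Delta$ in $\mathsf{LK}_{\rm qf}$. Every set of literals $\mathcal V\supseteq\Delta^\perp$ that meets each cut atom of $\pi$ contains a conflict.*

*If no literal of the language contains a variable, the same holds for $\mathsf{LK}_{\rm cut}$.*

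*Proof.* Say that a formula *holds* if it evaluates to true when the literals in $\mathcal V$ are true, all other literals are false, and polarities are ignored. For the second statement, quantifiers are vacuous and are ignored too. By induction on formulae, $A$ or $A^\perp$ holds for every cut formula $A$.

Call a sequent *refuted* if all its left-hand formulae hold, as do the negations of all its right-hand or focussed formulae. The root of $\pi$ is refuted. Whenever the conclusion of a rule with sequent premisses is refuted, so is one of these premisses. For cuts this follows from the previous paragraph, and for the other rules it is immediate. Hence some leaf is refuted.

This leaf cannot be an axiom for $\top^+$ or $\top^-$. So it is an instance of $(\mathsf{Init}_1)$ or $(\mathsf{Init}_2)$, and the inconsistent set that it uses is included in $\mathcal V$. Its polarisation set $\mathcal Q$ contains $\mathcal P$, so no literal of $\mathsf{lit}_{\mathcal Q}(\Gamma)$ is $\mathcal P$-negative. The inconsistent set is therefore a conflict. ∎

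**Remark 9.** In particular, a sequent of literals $\vdash^{\mathcal P}\Delta$ has a cut-free proof if and only if $\Delta^\perp$ contains a conflict. For our problems, both this condition and validity are decided in polynomial time by congruence closure [NO80].

## 3. Cuts and balanced chains

We now return to $\mathcal T_=$ and $\mathcal P_{\rm mix}$, and fix a problem $(E,s=t)$. We show that one cut can cancel two letters of a trace, and that a proof with few cut atoms yields a chain of small height.

**Lemma 10 (Cancellation).** *Let $(\Gamma,\mathcal Q)$ be regular. Let $\delta$ be a chain by ground equations of $\Gamma$ whose trace has two adjacent inverse letters. With one literal cut, a pure equation can be added to $\Gamma$ so as to obtain a chain with the same ends as $\delta$ and with those two letters deleted from the trace.*

*Proof.* The two letters come from a segment of $\delta$ made of a step by a mixed equation $e$, some pure steps, and a step by $e$ in the opposite direction. The ends $u,v$ of this segment have the same constant. The equations of the segment, together with $u\neq v$, form a conflict whose only $\mathcal P$-negative literal is $e$. We add $u=v$ by Lemma 7(2), and replace the segment by one step. ∎

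The next lemma makes no assumption on the length of the terms in cut formulae, and these terms may contain variables.

**Lemma 11 (Height).** *If the problem has a proof in $\mathsf{LK}_{\rm qf}$ with $m$ cut atoms, then there is a balanced chain from $s$ to $t$ of height at most $m+1$.*

*Proof.* Let $H_d$ be the set of ground equations whose sides are joined by a balanced chain of height at most $d$. These equations are pure, the sets $H_d$ increase with $d$, and $H_0$ contains the pure equations of $E$. We first show:

> $(*)$ A pure equation entailed by $H_d$ and at most one mixed equation $e\in E$ belongs to $H_{d+1}$.

Take a chain by $H_d\cup\{e\}$ between its sides. Only the steps by $e$ change the constant, so they alternate in direction and their number is even. Replace each step by an equation of $H_d$ with a balanced chain of height at most $d$, with the appropriate suffix appended. The result is balanced and has height at most $d+1$. This proves $(*)$.

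The $m+1$ sets $H_{d+1}\setminus H_d$, for $0\le d\le m$, are disjoint. We can therefore fix $d\le m$ such that no cut atom has its equation in $H_{d+1}\setminus H_d$. Assume, for a contradiction, that the goal is not in $H_{d+1}$.

Let $X$ be the set of all equations, ground or not, that are entailed by $H_d$ and at most one mixed equation of $E$. Then $E\subseteq X$, and by $(*)$ the goal is not in $X$. Let $\mathcal V$ consist of

- the equations of $E$ and the literal $s\ne t$;
- for each cut atom, its equation if this is in $X$, and its disequation otherwise.

Consider $\mathcal B\subseteq\mathcal V$ with at most one mixed equation. If there is one, choose a mixed $e\in E$ such that $F:=H_d\cup\{e\}$ entails it. If there is none, let $F:=H_d$.

- Every pure equation of $\mathcal B$ is in $H_d$. This is clear for those of $E$. For the others it follows from $(*)$ and the choice of $d$.
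- Every non-ground equation of $\mathcal B$ has identical sides, since it is in $X$ and no step applies to a term $x\cdot w$.
- For every disequation $u\ne v$ of $\mathcal B$, the equation $u=v$ is outside $X$, so $F$ does not entail it.

Hence $\mathcal B$ is true in the algebra of all terms modulo the consequences of $F$. So $\mathcal V$ contains no conflict, which contradicts Lemma 8. ∎

**Theorem 12 (Provability with cuts).** *The following are equivalent:*

1. *the problem is provable in $\mathsf{LK}_{\rm lit}$;*
2. *the problem is provable in $\mathsf{LK}_{\rm qf}$;*
3. *there is a balanced chain from $s$ to $t$.*

*Moreover, a balanced chain whose trace has $2j$ letters gives a proof in $\mathsf{LK}_{\rm lit}$ with at most $\max(j-1,0)$ cuts.*

*Proof.* The first item implies the second, which implies the third by Lemma 11. Given a balanced chain, we store all the literals of the sequent, and apply Lemma 10 until at most two letters are left in the trace. The chain then uses at most one mixed equation. Its equations form a conflict with $s\neq t$, and we close by Lemma 7(1). ∎

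**Remark 13.** A chain is a run of a reversible pushdown system, and its reduced trace is a second store, with values in a free group. Reachability in such *bidirected* systems is known to be decidable in polynomial time when the second store is an integer counter [GMZ22], and undecidable when it is a second stack [KP22]. The analogous undecidability result for a product of two free groups is Mihailova's [Mih58]. Theorem 12 connects the sequent calculus with these questions. We give direct arguments below, because we also need to count cuts and to treat every graph.

## 4. Upper bounds

In this section we treat graphs with at most one cycle. Let $N$ be the set of subterms of the problem, and write $u\approx v$ when $E$ entails $u=v$.

We use the correctness of congruence closure [NO80]: on $N$, the relation $\approx$ is the least equivalence that contains $E$ and relates $u\cdot\sigma,\,v\cdot\sigma\in N$ whenever it relates $u,v$.

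### 4.1 Trees

Completeness on trees is familiar from partition-based reasoning [AM05]. Here it comes with a bound on cuts.

**Lemma 14 (Trees).** *If $\rho=0$, every valid problem has a proof in $\mathsf{LK}_{\rm lit}$ with at most $kn^2$ cuts.*

*Proof.* We first store all the literals. In a tree, a reduced walk has at most $k$ edges. By Lemma 10, the concatenation of two chains with reduced traces can therefore be given a reduced trace with at most $k$ cuts.

List the pairs $u\approx v$ of $N^2$ without repetition, so that each is reflexive, is in $E$, or follows from earlier ones by symmetry, congruence or transitivity. For each pair in turn, we construct a chain with a reduced trace, by equations of the current context. Only transitivity requires cuts, and at most $k$ of them.

The trace obtained for $(s,t)$ is a reduced closed walk in a tree, so it is empty. The equations of that chain form a conflict with $s\ne t$. ∎

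### 4.2 One cycle

**Lemma 15 (One cycle).** *If $\rho=1$, the existence of a balanced chain from $s$ to $t$ is decidable in polynomial time. When there is such a chain, there is one of length $O(n4^n)$.*

*Proof.* Fix an edge $e$ on the cycle. The *weight* of a chain is its number of forward steps by $e$ minus its number of backward steps by $e$. A non-empty reduced closed walk in $\mathcal G$ goes round the cycle a non-zero number of times, in a single direction. So a chain from $s$ to $t$ is balanced if and only if its weight is $0$.

*Canonical chains.* A *link* from $u\in N$ to $v\in N$ is either a step with empty suffix, or a decomposition $u=u'\cdot\sigma$, $v=v'\cdot\sigma$ with $u'\approx v'$.

Congruence closure performs at most $n-1$ merges. Each is made along a link, and for a link of the second kind, $u'$ and $v'$ are already in the same class. These links form a forest on $N$. For $u\approx v$, let $\delta(u,v)$ be the chain that follows the path from $u$ to $v$ in this forest, where a link of the second kind is recursively expanded as $\delta(u',v')\cdot\sigma$.

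The expansion of the $j$-th link is a single step or uses each earlier link at most once, so it has length at most $2^{j-1}$. Thus $\delta(u,v)$ has length at most $L:=2^n$. Its weight $\tau(u,v)$ satisfies $\tau(u,v)+\tau(v,v'')=\tau(u,v'')$.

Any link $\lambda$ from $u$ to $v$, in the forest or not, has an expansion of the same form. Following this expansion and then $\delta(v,u)$ gives a closed chain at $u$ of length at most $2L$. Let $\omega_\lambda$ be its weight.

Let $\preceq$ be the least preorder on $N$ that contains $\approx$ and the pairs $(u,u\cdot\sigma)$ of $N^2$. Let $D(v)$ be the subgroup of $\mathbb Z$ generated by the $\omega_\lambda$, for the links $\lambda$ starting at some $u\preceq v$. Notice that $u\preceq v$ implies $D(u)\subseteq D(v)$.

*Every chain from $u\in N$ to $v\in N$ has its weight in $\tau(u,v)+D(u)$.* The proof is by induction on the length of the chain, and then on the size of $u$. The empty chain is trivial.

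- If an intermediate term is in $N$, we split the chain there and use the additivity of $\tau$.
- If the chain is one step with empty suffix, it is a link $\lambda$ and its weight is $\tau(u,v)+\omega_\lambda$.
- Otherwise every step has a non-empty suffix, since a step with empty suffix has both ends in $N$. The chain is then $\delta'\cdot\sigma$, where $\delta'$ joins terms $u',v'\in N$. By the induction hypothesis, its weight is in $\tau(u',v')+D(u')$. We conclude because $D(u')\subseteq D(u)$, and $\tau(u',v')=\tau(u,v)+\omega_\lambda$ for the corresponding link $\lambda$.

Hence a balanced chain from $s$ to $t$ can exist only if
$$s\approx t\quad\text{and}\quad\tau(s,t)\in D(s).\tag{1}$$

*Condition (1) gives a short balanced chain.* If $u\preceq s$, then $s$ is reached from $u$ through fewer than $n$ generating pairs of $\preceq$. This gives a word $w$ and a chain of length at most $nL$ from $s$ to $u\cdot w$. Every generator $\omega_\lambda$ of $D(s)$, and its opposite, is therefore the weight of a closed chain at $s$ of length at most $(2n+2)L$.

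Write $-\tau(s,t)$ as a shortest sum of such numbers $\pm\omega_\lambda$. Starting from $\tau(s,t)$, add the summands one at a time, always choosing one whose sign is opposite to that of the running total. The totals stay in $[-2L,2L]$, and by minimality they are distinct. So there are at most $4L$ summands. The corresponding closed chains, followed by $\delta(s,t)$, form a chain of weight $0$ and length $O(nL^2)$.

Finally, the numbers $\tau(u,v)$ and $\omega_\lambda$ have $O(n)$ bits and can be computed along the forest without expanding any chain. Condition (1) is then a divisibility test by a greatest common divisor. ∎

## 5. Lower bounds

We now show that one cycle can drive a binary counter, and that two independent cycles can express the word problem of a group.

### 5.1 A counter

**Lemma 16 (Counter).** *Suppose that $\mathcal G$ has a cycle of length $p$. For every $h\ge1$, there is a problem over $\mathcal G$, of size $O(h)$, such that*

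- *some proof in $\mathsf{LK}_{\rm lit}$ has $p2^{h-1}-1$ cuts;*
- *every proof in $\mathsf{LK}_{\rm qf}$ has at least $p2^{h-1}-1$ cut atoms.*

*Proof.* Let $a,c_1,\dots,c_{p-1}$ be the vertices of the cycle. Its edges carry the equations $e_1,\dots,e_p$:
$$a\cdot0=c_1,\quad c_1=c_2,\quad\dots,\quad c_{p-1}=a\cdot1.$$
The $i$-th remaining edge, for $i\geq1$, carries $c\cdot0^{h+1+i}=c'\cdot0^{h+1+i}$, where $c,c'$ are its ends. The pure equations are
$$a\cdot1^i0=a\cdot0^i1\quad(1\le i<h)\qquad\text{and}\qquad a\cdot0^h0=a\cdot0^h1.$$
The goal $s=t$ is $a\cdot1^h0=a\cdot1^h1$.

For $0\le j<2^h$, let $\langle j\rangle$ be the $h$-bit notation for $j$, with the least significant bit first. For each letter $\sigma$:

- if $j$ is even, $e_1,\dots,e_p$ lead from $a\cdot\langle j\rangle\sigma$ to $a\cdot\langle j+1\rangle\sigma$;
- if $j<2^h-1$ is odd, one pure step leads from $a\cdot\langle j\rangle\sigma$ to $a\cdot\langle j+1\rangle\sigma$.

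The last pure equation joins $a\cdot\langle0\rangle0$ to $a\cdot\langle0\rangle1$. Inspection of prefixes shows that no other step applies to these terms or to the intermediate terms $c_i\cdot w$. In particular, the equations on the remaining edges are too long to apply.

The terms reachable from $s$ therefore form a single path ending at $t$, which counts down to $0$, changes the last letter, and counts up again. Its first half has the reduced trace $(e_1\cdots e_p)^{-2^{h-1}}$, and its second half has the inverse trace. The path is thus balanced, and Theorem 12 gives the upper bound.

Any chain from $s$ to $t$ visits $a\cdot\langle0\rangle0$. Up to that visit, it differs from the first half of the path only by backtracking, which does not change the reduced trace. So its height is at least $p2^{h-1}$, and Lemma 11 gives the lower bound. ∎

For $p=2$ and $h=1$, the hypotheses are $a\cdot0=b$, $b=a\cdot1$ and $a\cdot00=a\cdot01$. The goal $a\cdot10=a\cdot11$ has no cut-free proof, and is proved by one cut on $b\cdot0=b\cdot1$.

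### 5.2 A word problem

There is a finitely presented group $W$ on two generators $f,g$ whose word problem is undecidable. This is the Novikov–Boone theorem combined with the Higman–Neumann–Neumann embedding theorem [LS77, Chapter IV].

We present $W$ as a monoid on $f,g,\bar f,\bar g$, with finitely many relations $r=\varepsilon$ for $r\in R$, where $R$ includes $f\bar f,\bar ff,g\bar g,\bar gg$. We identify the four generators with the blocks $00,01,10,11$. A binary word $w$ of even length then denotes an element $[w]$ of $W$.

**Definition 17 (The problems $S_w$).** Suppose $\rho\ge2$. Choose a vertex $a$ and a spanning tree of $\mathcal G$. An edge $e$ between $c$ and $c'$ carries an equation $c\cdot y_e=c'$. On the tree, $y_e$ is empty. Outside the tree, the $y_e$ are distinct non-empty words of even length, two of which are $f$ and $g$.

The pure equations are $a\cdot r=a$ for $r\in R$. For $w$ of even length, $S_w$ is the problem with these equations and the goal $a\cdot w=a$.

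For example, with two vertices and three edges, the mixed equations are
$$a=b,\qquad a\cdot f=b,\qquad a\cdot g=b.$$

The next proof forces a right congruence on words to be two-sided. This idea comes from Dörre and Rounds's treatment of subsumption constraints [DR90].

**Lemma 18 (Word problem).** *Every $S_w$ is valid. There is a balanced chain from $a\cdot w$ to $a$ if and only if $[w]=1$.*

*Proof.* For $\gamma\in\{f,g\}$ there is a chain $\theta_\gamma$ from $a\cdot\gamma$ to $a$: follow the tree to the edge labelled $\gamma$, cross that edge, and return along the tree. Hence $a\cdot\gamma\approx a$, and also $a\cdot\bar\gamma\approx a\cdot\gamma\bar\gamma\approx a$. Validity follows by induction on $w$.

*Only if.* Let $\varphi$ be the homomorphism from the free group on the mixed equations to $W$ given by $\varphi(e):=[y_e]$. Suppose that a chain from $a\cdot w$ reaches $c\cdot y$ with trace $T$. Then $y$ has even length and
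$$\varphi(T)\,[y]=[w].$$
Indeed, this holds at the start. A pure step adds or removes a prefix in $R$. A forward step by $e$ removes the prefix $y_e$ and multiplies $\varphi(T)$ on the right by $[y_e]$, and a backward step does the opposite. For a balanced chain ending at $a$, we obtain $[w]=1$.

*If.* For words of even length, write $y\sim y'$ when a balanced chain joins $a\cdot y$ to $a\cdot y'$. This is an equivalence, it is preserved by appending blocks on the right, and $r\sim\varepsilon$ for all $r\in R$.

Let $\gamma\in\{f,g\}$. The chain $\theta_\gamma\cdot y$ goes from $a\cdot\gamma y$ to $a\cdot y$, and its trace does not depend on $y$. Composing with $\theta_\gamma\cdot y$ and $\theta_\gamma\cdot y'$ at the two ends of a chain thus conjugates its trace, so
$$y\sim y'\iff\gamma y\sim\gamma y'.$$
If $y\sim y'$, then also $\gamma\bar\gamma y\sim y\sim y'\sim\gamma\bar\gamma y'$, and cancelling $\gamma$ gives $\bar\gamma y\sim\bar\gamma y'$.

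So $\sim$ is a two-sided congruence that contains the defining relations of $W$. Hence $[w]=1$ implies $w\sim\varepsilon$. ∎

**Theorem 19 (Undecidability).** *Suppose $\rho\ge2$. In both $\mathsf{LK}_{\rm lit}$ and $\mathsf{LK}_{\rm qf}$, provability of the problems $S_w$ is undecidable. No computable function of $w$ bounds the least number of cut atoms in an $\mathsf{LK}_{\rm qf}$-proof of $S_w$, for all provable $S_w$.*

*Proof.* By Theorem 12 and Lemma 18, $S_w$ is provable in either system if and only if $[w]=1$.

For the second statement, we show that, given $w$ and $d$, the existence of a balanced chain of height at most $d$ from $a\cdot w$ to $a$ is decidable. Introduce a constant $c_T$ for each constant $c$ and each reduced word $T$ of length at most $d$ over the letters $e^{\pm1}$. Take

- a copy of each pure equation of $E$ for each subscript $T$;
- the equation $c_T\cdot y_e=c'_{T'}$ for each mixed equation $e$ of the form $c\cdot y_e=c'$, whenever $T$ and the reduced form $T'$ of $Te$ both have length at most $d$.

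Along a chain by these equations that starts from $a_\varepsilon\cdot w$, the subscript records the reduced trace. So the required balanced chain exists if and only if these finitely many ground equations entail $a_\varepsilon\cdot w=a_\varepsilon$. Congruence closure decides this.

If $\beta(w)$ were a computable bound, then by Lemma 11 this test with $d=\beta(w)+1$ would decide whether $[w]=1$. ∎

## 6. More general cuts

By Theorem 12, quantifier-free cuts prove no more problems than literal cuts. In this section we consider unrestricted cuts.

### 6.1 One quantified cut

**Theorem 20 (One quantified cut).** *Every valid problem has a proof in $\mathsf{LK}_{\rm cut}$ with $O(|E|+1)$ inferences and at most one cut. The cut formula is universal and depends only on the mixed equations.*

*Proof.* We first store all the literals. If $k=0$, Lemma 7(1) applies. Otherwise, let $u_i=v_i$ for $1\le i\le k$ be the mixed equations. We cut on
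$$K:=\forall x_1\cdots\forall x_k\,\bigl(u_1\ne x_1\vee^-v_1\ne x_1\vee^-\cdots\vee^-u_k\ne x_k\vee^-v_k\ne x_k\bigr).$$

- In the premiss with $K$, the asynchronous rules store all the equations $u_i=x_i$ and $v_i=x_i$. These entail the mixed equations, and none of them is $\mathcal P$-negative. With the pure equations of $E$ and $s\ne t$, they form a conflict.
- In the premiss with $K^\perp$, we apply $(\mathsf{Store})$, select $K^\perp$, instantiate each $x_i$ by $v_i$, and split the conjunctions. The focus of each branch is a literal $l$ of the form $u_i=v_i$ or $v_i=v_i$. If $l$ is positive at that point, it has the second form and $(\mathsf{Init}_1)$ applies. If not, we release it and store $l^\perp$. The context then contains the conflict $\{l,l^\perp\}$ for the first form, and $\{l^\perp\}$ for the second.

Each conflict closes its branch by Lemma 7(1). ∎

**Corollary 21 (Speed-up).** *Suppose $\rho\geq 2$. The problems $S_w$ with $[w]=1$ have proofs with a bounded number of inferences and one cut, on a fixed universal formula. They are all provable with quantifier-free cuts, but no computable function of $w$ bounds the number of cut atoms then needed.*

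*Proof.* The set $E$ does not depend on $w$. We apply Theorems 19 and 20. ∎

In ordinary first-order logic, by comparison, eliminating all cuts has a non-elementary but computable cost [Sta79, Ore79].

### 6.2 A polarisation set with two elements

The set $\mathcal P_{\rm mix}$ is infinite, and Theorem 20 avoids it by using variables. We now pass to a propositional theory, where two positive literals are enough and quantified cuts no longer help.

Apply Definition 17 to three vertices $a,b,c$, with the mixed equations
$$F_1:=\{a=b,\ a=c\},\qquad F_2:=\{a\cdot f=b,\ a\cdot g=c\}.$$

The theory $\mathcal T_2$ has one propositional atom for each pure equation, and two further atoms $q_1,q_2$. A set of literals is inconsistent if it is unsatisfiable when $q_i$ is read as the conjunction of $F_i$. This is an inconsistency predicate in the sense of [FG13], since it is given by a class of models and substitution acts trivially. It is decided in polynomial time by at most four runs of congruence closure.

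Let $\mathcal P_2:=\{q_1^\perp,q_2^\perp\}$, and let $S'_w$ be the sequent
$$\vdash^{\mathcal P_2}q_1^\perp,\ q_2^\perp,\ (a\cdot r\ne a)_{r\in R},\ a\cdot w=a.$$

**Theorem 22 (Two positive literals).** *Over $\mathcal T_2$, the sequent $S'_w$ is provable in $\mathsf{LK}_{\rm cut}$ if and only if it is provable in $\mathsf{LK}_{\rm lit}$, if and only if $[w]=1$. No computable function of $w$ bounds the least number of cut atoms in an $\mathsf{LK}_{\rm cut}$-proof, for all provable $S'_w$.*

*Proof.* If $[w]=1$, Lemma 18 gives a balanced chain. The construction of Lemma 10 and Theorem 12 then gives a proof in $\mathsf{LK}_{\rm lit}$: in each conflict, a mixed equation from $F_i$ is replaced by $q_i$.

Conversely, take a proof in $\mathsf{LK}_{\rm cut}$ with $m$ cut atoms, and define $H_d$ as in Lemma 11. Each $F_i$ forms a tree with two edges. In such a tree, closed walks reduce to the empty word and reduced walks have length at most $2$. The argument for $(*)$ therefore shows that every pure consequence of $H_d\cup F_i$ is in $H_{d+2}$.

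Choose $d\in\{0,2,\dots,2m\}$ such that no cut atom has its equation in $H_{d+2}\setminus H_d$. Assume that $a\cdot w=a$ is not in $H_{d+2}$. Let $\mathcal V$ consist of $q_1$, $q_2$, the equations of $H_d$, and the negations of the pure equations outside $H_{d+2}$. It contains the negations of the literals of $S'_w$, and it meets every cut atom.

For $i=1,2$, the set $\mathcal V\setminus\{q_{3-i}\}$ is true in the algebra of ground terms modulo the consequences of $H_d\cup F_i$. So $\mathcal V$ contains no conflict for $\mathcal P_2$, which contradicts the second statement of Lemma 8.

Hence there is a balanced chain of height at most $2m+2$ from $a\cdot w$ to $a$, and $[w]=1$ by Lemma 18. A computable bound on $m$ is excluded as in Theorem 19. ∎

The number two is optimal for sequents of literals. If a polarisation set has at most one element, every finite inconsistent set is a conflict. Every valid sequent of literals then has a cut-free proof, by Lemma 7.

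## 7. The system that simulates $\mathsf{DPLL}(\mathcal T)$

We conclude by collecting the results for $\mathsf{LK}_{\rm lit}$, over $\mathcal T_=$ and $\mathcal P_{\rm mix}$. Let $C_{\mathcal G}(n)$ be the least number such that every problem over $\mathcal G$ of size at most $n$ that is provable in $\mathsf{LK}_{\rm lit}$ has a proof there with at most $C_{\mathcal G}(n)$ cuts.

**Theorem 23 (Trichotomy).** *Fix a finite connected multigraph $\mathcal G$ without loops, with $k$ edges and cycle rank $\rho$. For the problems over $\mathcal G$:*

| Cycle rank | Provability in $\mathsf{LK}_{\rm lit}$ | $C_{\mathcal G}(n)$ |
|---|---|---|
| $\rho=0$ | equivalent to validity | at most $kn^2$ |
| $\rho=1$ | decidable in polynomial time | $2^{\Theta(n)}$ |
| $\rho\ge2$ | undecidable | no computable upper bound |

*The same table holds for $\mathsf{LK}_{\rm qf}$, counting cut atoms instead of cuts.*

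*Proof.* By Theorem 12, the two systems prove the same problems, and these problems are valid. The first row is then Lemma 14. The second follows from Theorem 12 and Lemmas 15 and 16. The third is Theorem 19. ∎

With two constants, the three rows correspond to one, two, and at least three negative hypotheses.

**Corollary 24 (No computable set of cut atoms).** *Suppose $\rho\ge2$. No algorithm assigns to each problem over $\mathcal G$ a finite set of atoms such that, whenever the problem is provable in $\mathsf{LK}_{\rm qf}$, it has such a proof with all its cut atoms in that set. The same holds for $\mathsf{LK}_{\rm cut}$ and the sequents $S'_w$ over $\mathcal T_2$.*

*Proof.* The cardinality of the set would be a computable bound, contradicting Theorem 19 or Theorem 22. ∎

When cuts cannot be eliminated, a usual substitute is to restrict them to analytic cuts [CLR23] or, in SMT-solving, to a finite set of literals determined by the input [BNOT06]. Corollary 24 shows that no effective restriction of this kind preserves provability in $\mathsf{LK}_{\rm lit}$ for all polarisation sets.

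Earlier lower bounds for $\mathsf{DPLL}(\mathcal T)$, such as those of [HHK15], limit the use of new literals in a system that remains complete. The bounds here allow arbitrary new literals, and are caused by the polarisation.

**Remark 25 (Safety).** Our results do not contradict cut-elimination for safe sequents. For a context with no $\mathcal P$-positive literal, safety requires that a $\mathcal P$-positive literal entailed by a consistent set of instances of unpolarised literals be valid. Our problems violate this as soon as there are two constants $a,b$, since $a\ne b$ is an instance of $x\neq x'$.

In [FG13], the admissibility of the rule $\mathsf{cut}_7$, which is our $(\mathsf{cut})$, is stated without repeating the safety hypothesis, but it is proved by reduction to rules that assume it. Lemma 16 shows that the hypothesis must be retained. Proof-search that starts from the empty polarisation set stays within safe sequents [FG13, Section 5.2], and is not affected.
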